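# Beyond Plug-In Estimates: An Instance-Optimal Sampled Privacy Accountant for Any Number of Compositions

Claude

*Autonomous unpublished manuscript*

## Abstract

A new noise distribution is usable in private learning only if its privacy can be bounded over many compositions. Suppose the privacy loss random variable (PRV) of one step can only be sampled. To certify $k$ steps at level $\delta$, the Sampled PRV accountant of Rinberg et al. needs more than $k^2/\delta^2$ samples, and plain Monte Carlo needs about $k/\delta$. We show that a crude tail bound, such as a loose pure or concentrated privacy guarantee, removes the dependence on both $k$ and $\delta$.

Our accountant turns $\tilde O(\kappa/\alpha^2)$ samples into one dominating pair, where $\kappa$ measures how loose the crude bound is. For all $k$ and $\delta$ at once, the certified privacy of $k$ steps is at least as good as the true privacy, at level $(1-\alpha)\delta$, of $(1+\alpha)k+\kappa\,\mathrm{polylog}(k/(\alpha\delta))$ steps. The rate $\kappa/\alpha^2$ is optimal up to logarithms. The accountant is also optimal instance by instance: for every mechanism and every privacy measure, it matches any sound accountant that has a $\log^2 n$ factor fewer samples, up to a factor of two in the tail bound. The results extend to Poisson subsampling and to Generalized Gaussian noise of every shape and dimension.

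## 1 Introduction

Private training algorithms such as DP-SGD and PATE call one randomized mechanism thousands of times. Numerical accountants bound the privacy of this composition almost exactly when the distribution function of one step's PRV is available [GLW21, DGK+22]. Often it is not, although the PRV is easy to sample: one draws an output and evaluates a log-likelihood ratio.

Rinberg, Shumailov, Singhal, Cummings and Papernot [RSS+25] met this difficulty in their study of the Generalized Gaussian (GG) mechanism. They proposed the *Sampled PRV accountant*, which composes the empirical distribution of $n$ samples, as a way to account for arbitrary mechanisms. The additive error in $\delta$ that they prove (their Appendix B.3) is at least $2k\sqrt{L/(nh)}$, where $L$ is a truncation level and $h\le L$ is a mesh size. A guarantee therefore needs $n>4k^2/\delta^2$, which exceeds $10^{20}$ for $k=10^4$ and $\delta=10^{-6}$. Simulating the whole composition instead takes on the order of $k/\delta$ single-step samples.

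Both costs look natural. An estimation error is repeated $k$ times, and an event of probability $\delta$ is hard to observe. We show that both can be avoided, and we determine, up to logarithmic factors in the sample size, what sampling can certify about each individual mechanism.

The estimate we use is always the privacy loss of an actual pair of distributions, and its error is mostly *relative*. A relative error $\alpha$ costs only about $\alpha k$ additional steps. The remaining error comes from losses too rare to have been sampled, and a crude tail bound controls these.

### 1.1 Related Work

**Accounting from a known distribution.** Dominating pairs and their composition are treated in [DRS22, ZDW22]. Doroshenko et al. [DGK+22] discretize a known privacy curve into a dominating pair. We also output a dominating pair, but our error is statistical. The reduction of pure privacy to randomized response is from [KOV15].

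**Accounting from samples.** The closest work is [RSS+25]. Its bound involves tail probabilities of the PRV, so evaluating it also requires a tail bound. Wang et al. [WMW+23] introduced Monte Carlo accounting with formal guarantees, including the idea of adding the accountant's failure probability to $\delta$. They speed it up by importance sampling designed for the subsampled Gaussian mechanism. Monte Carlo methods are now used for correlated noise and batching schemes [CGH+25, DG26], and their cost has motivated sampling-free bounds [SK26]. Impossibility without side information is a familiar phenomenon [BS56, GM18]. We know of no earlier black-box guarantee whose sample size is independent of $k$ and $\delta$.

**Statistical tools.** Optimizing a functional over a confidence set is a classical route to one-sided bounds [Don88], and our benchmark is the Hellinger modulus of Donoho and Liu [DL91]. Compton and Valiant [CV25] use square roots of interval masses to approach that modulus in location estimation. Least upper bounds in the convex order go back to [KR92]. Khribch and Chérief-Abdellatif [KC26] study them for centered laws under a tail envelope. Our new ingredient is an upper bound, in that order, for an entire confidence set, which is itself close to the truth in Hellinger distance.

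### 1.2 Our Contributions

1. **Sample complexity independent of $k$ and $\delta$.** In Section 3 we give the Envelope accountant and prove
$$\epsilon_k(\delta)\ \le\ \hat\epsilon_k(\delta)\ \le\ \epsilon_{(1+\alpha)k+m}\big((1-\alpha)\delta\big)\qquad\text{for all }k,\delta .$$
Here $\epsilon_k$ is the true privacy of $k$ steps and $\hat\epsilon_k$ is the certified value. Under a crude pure or concentrated privacy bound, $\tilde O(\kappa/\alpha^2)$ samples suffice and $m$ is $\kappa$ times a polylogarithm (Theorem 3, Corollary 4).

2. **Instance optimality.** In Section 4 we show that the same output competes with every sound accountant, including one designed for the particular mechanism and privacy measure (Theorem 5). We also give an explicit version based on sorting and bisection.

3. **Lower bounds.** The rate $\kappa/\alpha^2$ is necessary, and with no tail bound $\Omega(k/\delta)$ samples are necessary (Theorem 9).

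4. **GG noise.** In Section 5 we show that, for any shape $\beta\ge1$, the sample size can be chosen independently of the dimension and the subsampling rate too.

## 2 Preliminaries

### 2.1 Differential Privacy and Dominating Pairs

The *privacy curve* of a pair of distributions $(P,Q)$ is $\delta(\epsilon)=\sup_S\{Q(S)-e^\epsilon P(S)\}$. Its two PRVs are the loss $Y=\log(dQ/dP)\in[-\infty,\infty]$ under $P$ and under $Q$.

A pair *dominates* a mechanism if its curve bounds, at every real $\epsilon$, the curve of the outputs on any two neighboring datasets. Products of dominating pairs dominate adaptive compositions. Under Poisson subsampling at rate $q$, the pair $(P,(1-q)P+qQ)$ and its reverse cover the two directions of add/remove adjacency [ZDW22]. We state results for the first direction. The upper bounds and their proofs hold unchanged for the reverse.

### 2.2 Loss Laws and the Blackwell Order

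**Definition (Loss law).** The loss law of $(P,Q)$ is the law $\mu$ of $X=\tanh(Y/2)$ under $(P+Q)/2$.

This is Blackwell's standard measure. It is a mean-zero law on $[-1,1]$. Conversely, each such $\mu$ is the loss law of the pair $((1-x)\mu,(1+x)\mu)$. We identify pairs with their loss laws.

Let $F_\mu$ be the distribution function of $\mu$, and put
$$C_\mu(z)=\int(x-z)_+\,d\mu(x)=\int_z^1(1-F_\mu(x))\,dx .$$
The privacy curve is $(1+e^\epsilon)C_\mu(\tanh(\epsilon/2))$. The total variation distance of the pair is $\tau=2C_\mu(0)=\int|x|\,d\mu$.

Write $\mu\preceq\nu$ if $C_\mu\le C_\nu$. By Blackwell's theorem [Bla53], this holds exactly when the pair $\mu$ is a post-processing of the pair $\nu$. We use three constructions, each of which preserves $\preceq$:

- $\mu\otimes\nu$ is the product pair.
- $\mu_q$ is the subsampled pair. Its total variation distance is $q\tau$.
- A mixture $\sum_iw_i\mu_i$ runs pair $i$ with probability $w_i$ and announces $i$. Its curve is the average of the curves. Products and subsampling distribute over mixtures.

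Let $\mathrm{RR}_y$ be randomized response with log-odds $y$, that is, the uniform law on $\pm\tanh(y/2)$. Every pair with $|Y|\le y$ is dominated by $\mathrm{RR}_y$, and $\mathrm{RR}_0$ reveals nothing.

With $q$ understood, $\delta_k(\mu;\epsilon)$ denotes the curve of $\mu_q^{\otimes\lfloor k\rfloor}$, and
$$\epsilon_k(\mu;\delta)=\inf\{\epsilon\ge0:\delta_k(\mu;\epsilon)\le\delta\}.$$
A functional $\Phi$ is *monotone* if $\mu\preceq\nu$ implies $\Phi(\mu)\le\Phi(\nu)$. Examples are $\epsilon_k$, $\delta_k$, Rényi divergences and optimal attack success rates.

### 2.3 Sampled Accounting

An accountant receives independent samples of the two PRVs. Choosing between them with a fair coin gives a sample from $\mu$. The accountant also knows a tail bound.

**Definition (Tail bound).** A tail bound is a nonincreasing, left-continuous function $T:(0,1]\to[0,1]$. The class $\mathcal M(T)$ consists of the loss laws with $\mu([x,1])\le T(x)$ and $\mu([-1,-x])\le T(x)$ for all $x\in(0,1]$. We write $cT$ for $\min(cT,1)$.

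A pure $b$-DP guarantee gives $T(x)=\mathbf 1\{x\le\tanh(b/2)\}$. A $\rho$-zCDP guarantee gives $T(\tanh(y/2))=e^{-(y-\rho)_+^2/(4\rho)}$ [BS16]. The choice $T\equiv1$ means that nothing is known.

We use two metrics, the second with $I$ ranging over intervals:
$$H^2(\mu,\nu)=\int\big(\sqrt{d\mu}-\sqrt{d\nu}\big)^2,\qquad d(\mu,\nu)=\sup_I\big|\sqrt{\mu(I)}-\sqrt{\nu(I)}\big| .$$

**Lemma 1.** Let $\hat\mu_n$ be the empirical law of $n$ samples from $\mu$. With probability at least $1-\gamma$,
$$d(\hat\mu_n,\mu)\le r_n:=2\sqrt{\log(32n^2/\gamma)/n}.$$

*Proof.* Intervals pick out at most $4n^2$ subsets of $2n$ points. The relative Vapnik–Chervonenkis inequalities [BBL05, Theorem 5.1] therefore give, with probability at least $1-\gamma$,
$$|\hat\mu_n(I)-\mu(I)|\le r_n\sqrt{\max(\hat\mu_n(I),\mu(I))}\quad\text{for all }I.$$
Now use $|\sqrt a-\sqrt b|\le|a-b|/\sqrt{\max(a,b)}$. ∎

## 3 Envelope Accountant and Privacy Guarantees

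### 3.1 Envelope Accountant

> **Algorithm 1: Envelope accountant**
>
> 1. **Input:** $n$ samples from $\mu$, tail bound $T$, failure probability $\gamma$.
> 2. Let $\mathcal C=\{\nu\in\mathcal M(T):d(\nu,\hat\mu_n)\le r_n\}$. If $\mathcal C$ is empty, output $\mathrm{RR}_\infty$.
> 3. **Output:** the loss law $\hat\nu$ with $C_{\hat\nu}(z)=\sup_{\nu\in\mathcal C}C_\nu(z)$.

The supremum is convex, equals $-z$ for $z\le-1$ and vanishes for $z\ge1$, so it does define a loss law. The output can be handed to any deterministic accountant. The algorithm does not use $k$, $\delta$ or $q$. Section 4.2 gives an explicit substitute for the optimization in step 3.

Our analysis uses only the following property.

**Definition (Certificate).** Let $\mu\in\mathcal M(T)$. A loss law $\hat\nu$ is an *$(r,T)$-certificate* for $\mu$ if, for every $z$,
$$C_\mu(z)\le C_{\hat\nu}(z)\le\sup\{C_\nu(z):\nu\in\mathcal M(T),\ d(\nu,\mu)\le r\}.$$

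**Theorem 2.** If $\mu\in\mathcal M(T)$, then with probability at least $1-\gamma$ Algorithm 1 outputs a $(2r_n,T)$-certificate. In that event $\Phi(\mu)\le\Phi(\hat\nu)$ for all monotone $\Phi$.

*Proof.* On the event of Lemma 1, $\mu\in\mathcal C$ and every member of $\mathcal C$ is within $2r_n$ of $\mu$. ∎

The samples are independent of the private data. So if $\hat\nu$ is used to choose a training length that meets $(\epsilon,\delta)$, the whole procedure is $(\epsilon,\delta+\gamma)$-DP. Taking $\gamma=\delta$ costs a factor $O(\log(1/\delta))$ in the sample sizes below.

### 3.2 Sample Complexity under Composition

Let $B_T$ be a nonnegative random variable with $\Pr[B_T\ge y]=T(\tanh(y/2))$ for $y>0$. For a pair with $\tau>0$, define
$$b_q(y)=\frac{\log(1+q(e^y-1))}{q},\qquad \kappa_p=1+\frac{\|b_q(B_T)^2\|_{L^p}}{\tau^2}.$$
Note that $b_1(y)=y$ and that $b_q(y)\le e^y-1$ for every $q$. The quantity $\kappa_p$ compares the losses that $T$ allows with the actual size of the loss. The accountant need not know it.

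**Theorem 3.** Let $\hat\nu$ be an $(r,T)$-certificate for $\mu$. Let $q\in(0,1]$, $\alpha\in(0,1)$ and $p\in(1,\infty]$, and suppose that
$$34r^2\le\alpha\Big(\frac{\alpha}{96\kappa_p}\Big)^{p/(p-1)},\tag{1}$$
where the exponent is $1$ for $p=\infty$. Then for all $k\ge1$, $\delta\in(0,1)$ and $p'\in(1,\infty]$,
$$\epsilon_k(\mu;\delta)\le\epsilon_k(\hat\nu;\delta)\le\epsilon_{(1+\alpha)k+m}\big(\mu;(1-\alpha)\delta\big),\tag{2}$$
where
$$m=27\kappa_{p'}\Big(\frac{16k}{\alpha^2\delta}\Big)^{1/p'}\log\frac4{\alpha\delta}.$$

Condition (1) involves neither $k$ nor $\delta$. To prove the theorem, we erase the output of $\hat\nu$ with probability $O(\alpha)$. The result is dominated by a mixture of $\mu$ with a rare randomized response. Each such response can be simulated by a majority vote over copies of $\mu$, so it remains to count the erasures and the copies. The proof is in Appendix A.

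**Corollary 4.** With probability at least $1-\gamma$, the output of Algorithm 1 satisfies (2) for all $k$ and $\delta$, with the following values of $n$ and $m$.

| Crude bound | $\kappa$ | Rates $q$ | Samples $n$ | Extra steps $m$ |
|---|---|---|---|---|
| pure $b$-DP, $b\le1$ | $b^2/\tau^2$ | all | $\tilde O(\kappa/\alpha^2)$ | $O(\kappa\log\frac4{\alpha\delta})$ |
| $\rho$-zCDP, $\rho\le1$ | $\rho/\tau^2$ | $q=1$ | $\tilde O(\kappa/\alpha^2)$ | $O(\kappa\log^2\frac{4k}{\alpha\delta})$ |
| $\rho$-zCDP, $\rho\le1$ | $\rho/\tau^2$ | all | $\tilde O_\zeta((\kappa/\alpha^2)^{1+\zeta})$ | $O_\zeta(\kappa(\frac{k}{\alpha\delta})^\zeta)$ |

Here $\zeta>0$ is any constant, and $\tilde O$ hides a polylogarithm in $\kappa/\alpha$ and a factor $\log(2/\gamma)$.

For a Gaussian pair with a small shift and its exact $\rho$, one has $\kappa\approx\pi$. A bound that overstates $\rho$ by some factor multiplies $\kappa$ by that factor. Thus a loose analysis affects the sample size and the additive term $m$, while the coefficient of $k$ stays at $1+\alpha$.

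## 4 Optimality of the Envelope Accountant

### 4.1 Instance Optimality

Algorithm 1 appears wasteful. It takes a different worst case at each threshold $z$, and it ignores the question that will be asked. We show that little is lost.

Call a procedure $\mathcal A$ *sound for $\Phi$* on a class if $\Pr_\nu[\mathcal A\ge\Phi(\nu)]\ge0.95$ for every $\nu$ in the class.

**Theorem 5.** There are absolute constants $C,c>0$ such that the following hold for every $T$ and every $\mu\in\mathcal M(T)$.

(a) For each $r>0$ there is a $\mu^+\in\mathcal M(2T)$ that dominates every $(r,T)$-certificate for $\mu$ and satisfies
$$H^2(\mu,\mu^+)\le Cr^2\log(2+1/r).$$

(b) Let $\Phi$ be monotone and $n\ge2$. Let $\mathcal A$ be any procedure, possibly designed for this $\mu$ and $\Phi$, that is sound for $\Phi$ on $\mathcal M(2T)$ and draws at most
$$\frac{cn}{\log n\,\log(n/\gamma)}$$
samples of each PRV. If $\mathcal A$ and Algorithm 1 are both run on $\mu$, then $\Pr[\Phi(\hat\nu)\le\mathcal A]\ge0.9-\gamma$.

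The comparison in (b) has no multiplicative or additive loss in $\Phi$, and it covers small $k$ as well as large $k$. For pure privacy bounds, and for $T\equiv1$, we have $2T=T$, so both accountants have the same information.

### 4.2 The Spread Operator

The pair $\mu^+$ has an explicit description. It pushes mass away from a pivot quantile $u$, by about as much as sampling error could hide.

Given $r>0$, let $R=4r$ and
$$E(s)=2R\sqrt s+R^2,\qquad G(s)=s-(\sqrt s-R)_+^2 .$$
For $u,s\in[0,1]$ put $\Psi_u(s)=s-w_u(s)$, where
$$w_u(s)=\begin{cases}-\min\{E(s),\,G(u-s)\},&s\le u,\\ \phantom{-}\min\{E(1-s),\,G(s-u)\},&s\ge u.\end{cases}$$
For $s\le u$ we have
$$\Psi_u(s)=\min\{(\sqrt s+R)^2,\ u-(\sqrt{u-s}-R)_+^2\},$$
and the other side is symmetric. So $\Psi_u$ is a continuous nondecreasing map of $[0,1]$ into itself.

Set $T(x)=1$ for $x\le0$. For a law $\sigma$ on $[-1,1]$ with distribution function $S$, define
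$$F^+(x)=\min\big\{\max\{\Psi_u(S(x)),\,1-2T(x)\},\ 2T(-x)\big\},\qquad -1\le x<1 .$$
This function is nondecreasing. Let $\sigma_u$ be the law on $[-1,1]$ whose distribution function agrees with it off a countable set. Define $\mathrm{Spread}_{r,T}(\sigma)=\sigma_u$, with $u$ chosen so that $\sigma_u$ has mean zero.

**Lemma 6.** Suppose $d(\sigma,\mu)\le r$ for some $\mu\in\mathcal M(T)$. Then such a $u$ exists, and $\sigma^+=\mathrm{Spread}_{r,T}(\sigma)$ satisfies
$$\sigma^+\in\mathcal M(2T),\qquad d(\sigma^+,\sigma)\le22r,\qquad H^2(\sigma^+,\sigma)\le Cr^2\log(2+1/r).$$

**Lemma 7.** If $\sigma,\nu\in\mathcal M(T)$ and $d(\nu,\sigma)\le r$, then $\nu\preceq\mathrm{Spread}_{r,T}(\sigma)$.

Theorem 5 follows by taking $\mu^+=\mathrm{Spread}_{r,T}(\mu)$. The proofs are in Appendix B. Applying the operator twice also gives an explicit accountant.

> **Algorithm 2: Explicit Envelope accountant**
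>
> 1. **Input:** as in Algorithm 1.
> 2. Let $\sigma=\mathrm{Spread}_{r_n,T}(\hat\mu_n)$. This restores the mean to zero.
> 3. **Output:** $\hat\nu=\mathrm{Spread}_{23r_n,2T}(\sigma)$, or $\mathrm{RR}_\infty$ if a pivot does not exist.

**Proposition 8.** If $\mu\in\mathcal M(T)$, then with probability at least $1-\gamma$ Algorithm 2 outputs a $(529r_n,4T)$-certificate.

Replacing $T$ by $4T$ multiplies $\kappa_p$ by at most $4$. So Corollary 4 holds for Algorithm 2, as does Theorem 5(b) with $8T$ in place of $2T$.

Each pivot solves a continuous monotone equation in one variable. If $T$ is a step function with $N$ steps, each bisection step takes $O(n+N)$ arithmetic operations after the samples are sorted.

### 4.3 Lower Bounds

**Theorem 9.** Let $q=1$, and let $\mathcal A$ draw $n$ samples of each PRV and be sound for $\epsilon_k(\cdot\,;\delta)$ on $\mathcal M(T)$.

(a) Let $T\equiv1$ and $\delta\le1/2$. If $\mathcal A$ is finite with probability at least $1/2$ on some pair, then $n\ge k/(10\delta)$.

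(b) Let $T$ be the pure $b$-DP bound with $b\le1$, and fix $\alpha,\delta\in(0,1)$, $\kappa\ge9$ and a sequence $m=o(k)$. There is a $\mu\in\mathcal M(T)$ with $b^2/\tau^2=\Theta(\kappa)$ such that the following holds for all large $k$. If $\mathcal A\le\epsilon_{(1+\alpha)k+m}(\mu;(1-\alpha)\delta)$ with probability at least $1/2$ on $\mu$, then $n=\Omega(\kappa/\alpha^2)$.

The proof is in Appendix C.1.

## 5 Envelope Accountant for the GG Mechanism and DP-SGD

Let $Z\in\mathbb R^d$ have independent coordinates with density proportional to $e^{-|z|^\beta}$. Other noise scales reduce to this one by rescaling. For a shift $v$, let $Q$ be the law of $Z$ and $P$ the law of $Z+v$.

**Corollary 10.** Let $\beta\ge1$, $\zeta>0$ and $0<\|v\|_2\le1$. There is an explicit tail bound, depending only on $\beta$ and $\|v\|_2$, for which
$$n=O_{\beta,\zeta}\big(\alpha^{-2-\zeta}\log(2/\gamma)\big)$$
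samples suffice. With probability at least $1-\gamma$, (2) then holds for all $k$, $\delta$ and $q$, with $m=O_{\beta,\zeta}((k/(\alpha\delta))^\zeta)$. The constants do not depend on $d$ or $v$.

The proof is in Appendix C.2. One set of samples serves every training length and subsampling rate of the $\beta$-DP-SGD algorithm of [RSS+25], including $\beta>2$.

Like any PRV accountant, ours certifies the pair that it is given. Finding a dominating shift is a separate problem, and we do not rely on the claim in [RSS+25] that a one-hot shift is dominating. Given $N$ candidate pairs, one can run the accountant on each with failure probability $\gamma/N$ and take the pointwise maximum of the functions $C_{\hat\nu}$.

## 6 Conclusion

Sampling a single step is enough for rigorous and nearly tight accounting of arbitrarily long compositions. Given a crude tail bound, the required sample size depends on the accuracy and on the looseness of that bound, and not on $k$ or $\delta$. One certificate is nearly optimal for every mechanism and every monotone privacy measure.

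We have not optimized constants or run experiments, and the constants in Algorithm 2 are large. It remains open how far the $\log^2n$ factor in Theorem 5 can be reduced, and whether its factor of two in the tail bound can be removed.

## Appendix A: Omitted Composition Proofs

Let $O_\nu(z)=C_\nu(z)-(-z)_+$. For a loss law $\nu$,
$$O_\nu(z)=\int_z^1(1-F_\nu)\quad(z\ge0),\qquad O_\nu(z)=\int_{-1}^zF_\nu\quad(z\le0).$$
The map $\nu\mapsto O_\nu$ is linear and vanishes at $\mathrm{RR}_0$. Also, $\mu\preceq\nu$ is equivalent to $O_\mu\le O_\nu$.

### A.1 Simulating Randomized Response

**Lemma 11.** If $\mu$ has total variation distance $\tau>0$ and $y<\infty$, then $\mathrm{RR}_y\preceq\mu^{\otimes j}$ for $j=\lfloor2+12y^2/\tau^2\rfloor$.

*Proof.* Put $\theta=\tau/2$. The function $O_\mu$ is nonnegative and 1-Lipschitz, with $O_\mu(0)=\theta$. Hence $O_\mu(z)\ge(\theta-|z|)_+/2$. The right side is the function $O$ of the uniform law on $\pm\theta$. So $\mu$ dominates randomized response with log-odds $\lambda=\log\frac{1+\theta}{1-\theta}\ge\tau$.

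Let $i\le j$ be the least positive odd integer with $i\ge12y^2/\tau^2$. The majority of $i$ such responses is again a randomized response. If $U$ is a sum of $i$ fair signs, its odds are
$$\frac{\mathbb E[e^{\lambda U/2}\mid U>0]}{\mathbb E[e^{-\lambda U/2}\mid U>0]}\ge e^{\lambda\mathbb E|U|/2},$$
by Jensen's inequality in the numerator and because the denominator is at most $1$. Hölder's inequality gives
$$\mathbb E|U|\ge(\mathbb EU^2)^{3/2}/(\mathbb EU^4)^{1/2}\ge\sqrt{i/3}.$$
So the log-odds are at least $\tau\sqrt{i/12}\ge y$. ∎

### A.2 Proof of Theorem 3

The first inequality in (2) follows from $\mu\preceq\hat\nu$. For the second, we may assume $\kappa_{p'}<\infty$. Put $a=\alpha/16$ and $\eta=(1+1/a)r^2\le17r^2/\alpha$. By (1),
$$2\eta\le\big(\alpha/(96\kappa_p)\big)^{p/(p-1)}\le a.\tag{3}$$

**Step 1: A one-step comparison.** Let $\nu\in\mathcal M(T)$ with $d(\nu,\mu)\le r$. Since $(\sqrt s+r)^2\le(1+a)s+\eta$, for $x>0$ we have
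$$\nu((x,1])\le(1+a)\mu((x,1])+\min\{T(x),\eta\}.$$
The same holds for the lower tail.

Let $\omega$ be the symmetric law with $\omega([x,1])=\min\{T(x),\eta\}/a$ for $x>0$ and its remaining mass at $0$. It exists by (3). Integrating the tail inequalities gives $O_\nu\le(1+a)O_\mu+aO_\omega$. Taking the supremum over $\nu$ gives the same bound for $O_{\hat\nu}$. Therefore
$$\xi:=\frac{\hat\nu+2a\,\mathrm{RR}_0}{1+2a}\ \preceq\ \chi:=\frac{(1+a)\mu+a\omega}{1+2a}.\tag{4}$$
It follows that $\delta_{k_1}(\xi;\epsilon)\le\delta_{k_1}(\chi;\epsilon)$ for every $k_1$. We take
$$k_1=\Big\lceil\frac{k+\log(2/\alpha)}{1-\alpha/4}\Big\rceil\le\Big(1+\frac\alpha3\Big)k+\frac43\log\frac2\alpha+1\le\frac{4k}\alpha .$$

We will use the following Chernoff bound. If independent variables $W_i\in[0,M]$ have total mean at most $A$, then
$$\Pr\Big[\sum_iW_i>2A+M\log(1/t)\Big]\le t.\tag{5}$$
It follows from $\mathbb Ee^{W_i/M}\le\exp((e-1)\mathbb EW_i/M)$.

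**Step 2: Counting erasures.** Each copy of $\xi$ runs $\hat\nu$, except with probability at most $\alpha/8$. By (5), with probability at least $1-\alpha/2$ there are at most $\alpha k_1/4+\log(2/\alpha)$ exceptions among $k_1$ copies. At least $k$ copies of $\hat\nu$ then remain. Hence
$$\delta_{k_1}(\xi;\epsilon)\ge(1-\alpha/2)\,\delta_k(\hat\nu;\epsilon).\tag{6}$$

**Step 3: Replacing the rare steps.** The symmetric law $\omega$ is a mixture of randomized responses. So a copy of $\chi$ runs $\mu$, $\mathrm{RR}_0$, or $\mathrm{RR}_B$ for a random $B>0$. Set $B=0$ in the first two cases. For $y>0$,
$$\Pr[B\ge y]\le2\min\{T(\tanh(y/2)),\eta\}.\tag{7}$$

The likelihood ratio of $(\mathrm{RR}_y)_q$ takes the two values $1-q+qe^{\pm y}$, whose product is at least $1$. So its loss is at most $qb_q(y)$ in absolute value, and it is dominated by $\mathrm{RR}_{qb_q(y)}$.

Apply Lemma 11 to $\mu_q$, whose total variation distance is $q\tau$. Conditionally on the announced choice, a subsampled copy of $\chi$ is dominated by $\mu_q^{\otimes(1+J)}$, where
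$$J=\mathbf 1\{B>0\}\,\lfloor2+12b_q(B)^2/\tau^2\rfloor .$$
Thus, with independent copies $J_i$ of $J$,
$$\delta_{k_1}(\chi;\epsilon)\le\mathbb E\,\delta_{k_1+J_1+\dots+J_{k_1}}(\mu;\epsilon).\tag{8}$$

**Step 4: Counting the copies.** The variable $J$ is a nondecreasing function of $B$ that vanishes at $0$. So (7) gives $\|J\|_p\le24\kappa_p$, and likewise for $p'$. It also gives $\Pr[J>0]\le2\eta$. By Hölder's inequality and (3),
$$\mathbb EJ\le24\kappa_p(2\eta)^{1-1/p}\le\alpha/4 .$$

Let $M=24\kappa_{p'}(4k_1/(\alpha\delta))^{1/p'}$. By Markov's inequality and a union bound, some $J_i$ exceeds $M$ with probability at most $\alpha\delta/4$. Apply (5) to the variables $J_i\mathbf 1\{J_i\le M\}$. Except with total probability $\alpha\delta/2$,
$$k_1+\sum_iJ_i\le(1+\alpha/2)k_1+M\log\frac4{\alpha\delta}\le(1+\alpha)k+m .$$
The last step uses the bounds on $k_1$ and $(1+\alpha/2)(1+\alpha/3)\le1+\alpha$.

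Combining this with (4), (6) and (8) gives
$$(1-\alpha/2)\,\delta_k(\hat\nu;\epsilon)\le\delta_{(1+\alpha)k+m}(\mu;\epsilon)+\alpha\delta/2 .$$
If the first term on the right is at most $(1-\alpha)\delta$, then $\delta_k(\hat\nu;\epsilon)\le\delta$. ∎

### A.3 Proof of Corollary 4

For $t\le1/2$, the condition $r_n^2\le t$ holds once $n\ge C t^{-1}\log(1/(t\gamma))$. It remains to choose $p$ and $p'$. In each row $\kappa\ge1$, because $\tau\le b/2$ under pure privacy and $\tau^2\le\rho/2$ by Pinsker's inequality.

For pure privacy, $B_T=b$ and $b_q(b)\le(e-1)b$. So $\kappa_\infty\le4\kappa$, and we take $p=p'=\infty$.

For zCDP, $B_T=\rho+2\sqrt{\rho V}$ with $V$ a standard exponential variable. If $q=1$, then $\kappa_p=O(p\kappa)$. We take $p=2+\log(\kappa/\alpha)$ and $p'=\log(16k/(\alpha^2\delta))$.

For general $q$, convexity gives $e^{B_T}-1\le\sqrt\rho\,e^{1+2\sqrt V}$. So $\kappa_p=O_p(\kappa)$ uniformly in $q$, and we take $p=p'$ large in terms of $\zeta$. ∎

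## Appendix B: Omitted Optimality Proofs

### B.1 Proof of Lemma 6

The tail inequalities for $\sigma_u$ follow from the definition of $F^+$ and the left-continuity of $T$.

**Existence of the pivot.** The mean of $\sigma_u$ is $1-\int_{-1}^1F^+$, which is continuous and nonincreasing in $u$. Since $d(\sigma,\mu)\le R$,
$$\Psi_0(S(x))\le F_\mu(x)\le\Psi_1(S(x)).$$
The value $F_\mu(x)$ lies between the clipping limits $1-2T(x)$ and $2T(-x)$, so these inequalities survive clipping. The mean is therefore nonnegative at $u=0$ and nonpositive at $u=1$, and it vanishes at some $u$. Fix this $u$, and drop it from $\Psi$ and $w$.

**The effect of clipping.** Let $\sigma'$ be the law on $[-1,1]$ with distribution function $\Psi(S(x))$ on $[-1,1)$. Suppose the upper limit is active at $x$, and put $t=\sqrt{T(-x)}$. Then $\sqrt{S(x)}\le t+r$, so
$$2t^2<\Psi(S(x))\le(\sqrt{S(x)}+R)^2\le(t+5r)^2 .$$
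This forces $\Psi(S(x))\le300r^2$. It also shows that clipping changes the value by at most $\max_t\{(t+5r)^2-2t^2\}=50r^2$. The lower limit is symmetric.

Interval masses thus change by at most $100r^2$, so $d(\sigma^+,\sigma')\le10r$. Each clip acts only on a ray where the monotone distribution function is within $300r^2$ of $0$ or of $1$. It therefore moves $O(r^2)$ mass, and $H^2(\sigma^+,\sigma')=O(r^2)$.

**The effect of $\Psi$.** Extend the quantile function of $\sigma$ by $0\mapsto-1$ and $1\mapsto1$. It maps Lebesgue measure on $[0,1]$ to $\sigma$. It maps $\Psi'(s)\,ds$, together with atoms $\Psi(0)\le R^2$ at $0$ and $1-\Psi(1)\le R^2$ at $1$, to $\sigma'$.

Both $E$ and $G$ change by at most $2R\sqrt\ell$ over an interval of length $\ell$. So $w$ changes by at most $2\sqrt2R\sqrt\ell$. If $\sigma(I)=\ell$, this gives
$$(\sqrt\ell-2\sqrt2R)_+^2\le\sigma'(I)\le\ell+2\sqrt2R\sqrt\ell+2R^2=(\sqrt\ell+\sqrt2R)^2 .$$
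Hence $d(\sigma',\sigma)\le2\sqrt2R<12r$, and $d(\sigma^+,\sigma)\le22r$.

For the Hellinger bound we may assume $R\le1$, since $H^2\le2$ always. Almost everywhere,
$$|w'(s)|\le\frac{R}{\sqrt{\operatorname{dist}(s,\{0,u,1\})}},\qquad(\sqrt{\Psi'}-1)^2\le\min\{|w'|,|w'|^2\}.$$
By data processing,
$$H^2(\sigma',\sigma)\le2R^2+4\int_0^1\min\Big\{\frac R{\sqrt\ell},\frac{R^2}\ell\Big\}\,d\ell=R^2\Big(10+8\log\frac1R\Big).$$
The triangle inequality for $H$ completes the proof. ∎

### B.2 Proof of Lemma 7

On $[-1,1)$ put $\Delta=S-F_\nu$ and $W=S-F^+$. All three laws have mean zero, so $\Delta$ and $W$ both integrate to zero. We must show, for each $z$, that
$$\int_z^1\Delta\le\int_z^1W.\tag{9}$$

Write $S=S(x)$. Since $\sigma\in\mathcal M(T)$,
$$W(x)=\begin{cases}-\min\{E(S),\ G(u-S),\ 2T(-x)-S\}\le0,&S\le u,\\ \phantom{-}\min\{E(1-S),\ G(S-u),\ 2T(x)-(1-S)\}\ge0,&S\ge u.\end{cases}\tag{10}$$
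So $W$ changes sign at most once, from negative to positive, and $\int_z^1W\ge0$ for every $z$.

The assumptions on $\nu$, with $R=4r$, give
$$-\Delta(x)\le\tfrac12\min\{E(S),\,2T(-x)-S\},\qquad\Delta(x)\le\tfrac12\min\{E(1-S),\,2T(x)-(1-S)\}.\tag{11}$$

Let $g(s)=s-(\sqrt s-r)_+^2$. The lower bound on $\nu((x,y])$ gives
$$\Delta(y)-\Delta(x)\le g(S(y)-S(x))\qquad\text{for }x\le y.\tag{12}$$
The function $g$ is increasing and concave with $g(0)=0$, hence subadditive. It satisfies $g(s)\le G(s)\le s$. For $s\ge R^2$ we also have $G(s)\ge2g(s)$, because $G(s)-2g(s)=4r\sqrt s-14r^2$ there.

Statements (9)–(12) are invariant under the reflection
$$(x,S,u,\Delta,W)\mapsto(-x,1-S,1-u,-\Delta,-W).$$
So we may assume $S(z)\le u$. If $\Delta\ge W$ on $[-1,z]$, then (9) follows because both functions integrate to zero.

Otherwise $\Delta(x_1)<W(x_1)$ for some $x_1\le z$. By (11), the minimum in (10) at $x_1$ must be attained by $G$. Hence $\Delta(x_1)<-G(\ell)$, where $\ell=u-S(x_1)$. For $y\ge x_1$, put $t=S(y)-u\ge-\ell$. Then (12) gives
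$$\Delta(y)\le-G(\ell)+g(\ell+t).$$

*Case 1: $\ell\le R^2$.* Here $G(\ell)=\ell$.

- If $t\le0$, then $\Delta(y)\le t=-G(-t)\le W(y)$.
- If $t\ge0$, subadditivity gives $\Delta(y)\le g(t)\le G(t)$. Together with (10) and (11), this gives $\Delta(y)\le W(y)$.

*Case 2: $\ell>R^2$.* Here $G(\ell)\ge2g(\ell)$.

- If $t\le0$, then $\Delta(y)\le-G(\ell)/2\le-G(-t)/2\le W(y)/2$.
- If $t\ge0$, then $\Delta(y)\le g(t)-g(\ell)$. This is at most $0$ when $t\le\ell$, and at most $G(t)/2$ when $t>\ell$. Together with (10) and (11), this gives $\Delta(y)\le W(y)/2$.

In either case, $\Delta\le\theta W$ throughout $[z,1)$ for a single constant $\theta\in\{1,\tfrac12\}$. Since $\int_z^1W\ge0$, (9) follows. ∎

### B.3 Proofs of Theorem 5 and Proposition 8

*Proof of Theorem 5.* For (a), let $\mu^+=\mathrm{Spread}_{r,T}(\mu)$. Lemma 6 gives the tail and Hellinger bounds. By Lemma 7, $C_{\mu^+}$ bounds the supremum in the definition of a certificate.

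For (b), note that under a loss law $\nu$ the two PRVs, transformed by $\tanh(\cdot/2)$, have laws $(1-x)\nu$ and $(1+x)\nu$. For two loss laws $\nu,\nu'$, the two corresponding squared Hellinger distances add up to $2H^2(\nu,\nu')$. So the laws of $n'$ samples of each PRV are at total variation distance at most
$$\sqrt{2n'}\,H(\nu,\nu').\tag{13}$$

Take $r=2r_n$, $\nu=\mu$ and $\nu'=\mu^+$. For $c$ small enough, (13) is at most $0.05$. Soundness at $\mu^+$ then gives $\Pr_\mu[\mathcal A\ge\Phi(\mu^+)]\ge0.9$. By Theorem 2 and part (a), $\Phi(\hat\nu)\le\Phi(\mu^+)$ with probability at least $1-\gamma$. ∎

*Proof of Proposition 8.* On the event of Lemma 1, Lemma 6 gives $\sigma\in\mathcal M(2T)$ and $d(\sigma,\mu)\le23r_n$. Lemma 7 then gives $\mu\preceq\hat\nu$. A second use of Lemma 6 gives $\hat\nu\in\mathcal M(4T)$ and $d(\hat\nu,\mu)\le22\cdot23r_n+23r_n=529r_n$. ∎

## Appendix C: Additional Proofs

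### C.1 Proof of Theorem 9

(a) Let $\mu$ be the pair in question. Put $\eta=2\delta/k$ and $\mu'=(1-\eta)\mu+\eta\,\mathrm{RR}_\infty$. For every finite $\epsilon$,
$$\delta_k(\mu';\epsilon)\ge1-(1-\eta)^k\ge1-e^{-2\delta}>\delta .$$
So $\mathcal A=\infty$ with probability at least $0.95$ on $\mu'$. The samples under $\mu$ and $\mu'$ are at total variation distance at most $2n\eta$. Hence $2n\eta\ge0.45$.

(b) Put $x=\tanh(b/2)$ and $s=1/\kappa$. Let $U(t)$ be the uniform law on $\pm t$, and define
$$\mu=(1-s)U(\sqrt s\,x)+sU(x),\qquad\mu'=(1-s')U(\sqrt s\,x)+s'U(x),\qquad s'=(1+8\alpha)s\le1 .$$
Then $\sqrt s\,x\le\tau\le2\sqrt s\,x$, so $b^2/\tau^2=\Theta(\kappa)$. Also,
$$H^2(\mu,\mu')\le\frac{(s'-s)^2}{s(1-s)}\le72\alpha^2s .$$

For a symmetric loss law $\nu$, the Kullback–Leibler divergence of the pair is $K(\nu)=\int\varphi\,d\nu$, where $\varphi(t)=2t\operatorname{artanh}t$. Since $\varphi(\sqrt s\,x)\le s\varphi(x)$, we get $K(\mu)\le2s\varphi(x)$ and
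$$K(\mu')-K(\mu)\ge8\alpha s(1-s)\varphi(x)\ge3\alpha K(\mu).$$

By the law of large numbers, $\epsilon_k(\nu;\delta)/k\to K(\nu)$ for each fixed $\delta\in(0,1)$. So for large $k$,
$$\epsilon_k(\mu';\delta)>\epsilon_{(1+\alpha)k+m}(\mu;(1-\alpha)\delta).$$
Then $\mathcal A$ distinguishes $\mu$ from $\mu'$ with advantage at least $0.45$, and (13) gives $n=\Omega(1/(\alpha^2s))$. ∎

### C.2 Proof of Corollary 10

Put $t=\|v\|_2\le1$. Under $Q$ the loss is $Y=\sum_iY_i$, with independent terms $Y_i=|Z_i-v_i|^\beta-|Z_i|^\beta$. By the reflection $z\mapsto v-z$, the loss under $P$ has the law of $-Y$.

**The tail bound.** We have $|Y_i|\le|v_i|A_i$, where $A_i=\beta(|Z_i|+1)^{\beta-1}$ has all exponential moments. Write $A=A_1$. Since $\mathbb Ee^{-Y_i}=1$,
$$0\le\mathbb EY_i=\mathbb E[e^{-Y_i}-1+Y_i]\le v_i^2\,\mathbb E[A^2e^A].$$
For real $\lambda$, Taylor's theorem now gives
$$\mathbb Ee^{\lambda Y_i/t}\le\exp\big(c(\lambda)v_i^2/t^2\big),\qquad c(\lambda)=(|\lambda|+\lambda^2)\,\mathbb E\big[A^2e^{(1+|\lambda|)A}\big].$$
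Therefore $\mathbb Ee^{\lambda Y/t}\le e^{c(\lambda)}$, and
$$T(\tanh(y/2))=\min\Big\{1,\ \inf_{\lambda\ge1}e^{c(\lambda)-\lambda y/t}\Big\}$$
is a valid tail bound.

Every exponential moment of $B_T/t$ is bounded in terms of $\beta$ and its order. By convexity, $e^{B_T}-1\le t(e^{B_T/t}-1)$. Hence $\|b_q(B_T)^2\|_{L^p}=O_{\beta,p}(t^2)$ for every finite $p$, uniformly in $q$.

**The total variation distance.** As a function of $|v_i|\in(0,1]$, the ratio $\operatorname{Var}(Y_i)/v_i^2$ is continuous and positive. By dominated convergence, its limit at $0$ is $\beta^2\,\mathbb E|Z_1|^{2\beta-2}>0$. So $\mathbb EY^2=\Omega_\beta(t^2)$.

The moment bound above gives $\mathbb EY^4=O_\beta(t^4)$. By the Paley–Zygmund inequality, $|Y|\ge c't$ with probability at least $c'$, for some $c'=c'(\beta)>0$. Thus $\tau=\mathbb E|\tanh(Y/2)|=\Omega_\beta(t)$.

It follows that $\kappa_p=O_{\beta,p}(1)$, uniformly in $d$, $v$ and $q$. Apply Theorems 2 and 3 with $p=p'$ large in terms of $\zeta$. ∎
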